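\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Round}{\mathrm{Round}}

\title{When Buffer Curation Stops Paying:\\ Minimax Rates for Unweighted Replay Buffers under Recurring Class Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a class recurs in a data stream, a replay method must reselect its $M$ stored samples from the old buffer and the new chunk.
One careful selection can be polynomially more accurate than random sampling.
We determine how much of this advantage survives $T$ reselections on worst-case streams, with error measured by the largest gap between buffer risk and cumulative risk over a family of losses.
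Call a rule self-contained if the only data it carries between rounds is an unordered, unweighted buffer of $M$ samples.
We prove three main results:
1) counting to additive error $\sqrt T$ over $T$ rounds takes as much memory as counting exactly, up to $O(1)$ bits per counter, even with a free clock and a free random seed;
2) consequently, reservoir sampling is minimax optimal among self-contained rules up to an absolute constant, for every binary family of VC dimension $2\le d\le M$ once $T\ge M/d$ and for every bounded kernel once $T\ge M$;
3) for every bounded kernel and every finite family, and $T$ dividing $M$, the best self-contained error is that of the best offline coreset of size $M/T$ divided by $\sqrt T$, up to factors logarithmic in $M$ and the size of the family.
An explicit rule attains this rate without knowing $T$.
We also quantify what is gained from a few weighted samples and from several clients.
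\end{abstract}

\section{Introduction}
A replay buffer stands in for data that a continual learner can no longer access.
If each class arrives once, filling its share of the buffer is an offline coreset problem, and discrepancy methods often beat the $M^{-1/2}$ error of a random sample by a power of $M$ \cite{PT,DM}.
Tan and Liu \cite{TL} study a streaming federated setting in which classes may return in any later chunk.
Their method, FedKACE, reselects each class buffer from its previous contents and the new samples.
Their analysis compares it with random sampling through a ``spectral efficiency'' constant that does not depend on the round.
Their experiments also ask whether memory is better spent on larger buffers or on more clients.

However, every reselection starts from the outcome of the previous one, so errors can build up.
This raises a question about all maintenance strategies at once: \emph{after a class has appeared in $T$ chunks, how much better than a random sample can its buffer be?}
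Offline coreset lower bounds do not involve $T$.
Streaming coreset algorithms avoid the build-up by storing weights \cite{KL}, which an ordinary buffer lacks.
Memory lower bounds for randomized counting determine the number of bits up to a constant factor \cite{BGW,AHNY}.
That is too coarse here: a buffer over two sample values holds about $\log_2M$ bits, so a factor of two in bits is the whole gap between the rates $M^{-1}$ and $M^{-1/2}$.

To answer the question, we prove a counting lower bound that is exact up to an additive constant per counter.
The proof shows that a machine whose final answer is accurate only to $\sqrt T$ must still hold, at a typical time, nearly all the low-order digits of a count.
We then match the resulting buffer bounds with a rule that rounds sample weights along the least visible direction of a kernel matrix.
All bounds concern worst-case streams fixed in advance.
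A \emph{self-contained} rule is one that carries only its unordered buffer from round to round.

The paper makes the following contributions.

1. We show that keeping $j$ counters through $T$ rounds to average error $\sqrt T$ requires $(cT)^j$ states, at any fixed success probability (Theorem~\ref{thm:count}).
Hence the frequencies of $j+1$ symbols in a long stream take $2j\log_2(1/\varepsilon)\pm O(j)$ bits to compute to $\ell_1$ error $\varepsilon$.
The leading term is twice that of storing the answer.

2. We derive a lower bound for every buffer rule with bounded side memory (Theorem~\ref{thm:lower}).
For $T\ge M$, no self-contained rule improves on the worst-case error of reservoir sampling by more than a factor $O(\log M)$, for any bounded loss family.
For VC classes and kernels the factor is an absolute constant (Corollary~\ref{cor:res}).

3. For kernels and finite families, we give a rule that matches the lower bound for all $M$ and $T$ up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:law}).
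We extend the bounds to buffers with some weighted samples and to $K$ clients (Theorem~\ref{thm:fed}).

\section{Related Works}
\subsection{Buffer Maintenance and Coresets}
Earlier methods can be grouped by what they keep.
Sampling methods keep a uniform reservoir \cite{Vitter}, which is a strong baseline for replay \cite{Chaudhry}.
Curation methods choose samples by feature means, gradients or kernel scores \cite{iCaRL,GSS,SCROLL,TL}, and Paige, Sejdinovic and Wood \cite{PSW} combine a reservoir with a running feature mean.
Coreset methods have guarantees in terms of discrepancy, both offline \cite{PT,DM} and, with weights, in streams \cite{KL}.
We know of no earlier bound on the unavoidable loss from repeated unweighted reselection.

Our rule is built from known rounding ideas: the cube method of Deville and Till\'e \cite{DT} and Bansal's semidefinite random walks \cite{Ban10,Ban19}.
Least singular values of submatrices were used to characterize offline discrepancy by Nikolov, Talwar and Zhang \cite{NTZ}.
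What we add on this side is the accounting across rounds that matches the lower bound.

\subsection{Counting with Finite Memory}
Existing bounds fall under three models.
For time-invariant machines on i.i.d.\ bits, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ states \cite{LR}.
A clock removes this obstacle, and $O(\varepsilon^{-1})$ states then suffice for scalar i.i.d.\ mean estimation \cite{WWD}.
For deterministic machines on worst-case inputs, Wang \cite{Wang} shows that approximate counting is about as hard as exact counting.
Sampling shows that his bounds do not extend to randomized machines.
For randomized machines with a clock, Braverman, Garg and Woodruff \cite{BGW} prove an $\Omega(\log T)$-bit bound for the majority of $T$ coins; see also \cite{BGZ}.
Aden-Ali, Han, Nelson and Yu \cite{AHNY} prove a direct sum for approximate counters that is tight up to a constant factor in bits.

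The last paper is closest to our proof.
It interleaves increments at many scales, looks at the most recent increment of each scale, and conditions on intermediate states to make blocks independent.
We use all three ideas.
To lose only $O(1)$ bits per counter over all scales together, we let the increment attached to a block of length $L$ have size about $L^{2/3}$, and we replace information inequalities by an encoding argument.

\section{Notation and Problem Formulation}
A stream consists of chunks $\mathcal D^1,\dots,\mathcal D^T$, which are nonempty finite multisets from a sample space $\mathcal X$, fixed in advance.
Let $n_t=|\mathcal D^t|$ and $N_t=n_1+\dots+n_t$, and let $p^{\le t}$ be the empirical distribution of the first $t$ chunks.
For a class-wise buffer, $M$ is the quota of one class and $T$ is the number of chunks containing that class.
The letters $c,C$ denote positive absolute constants unless stated otherwise.

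\textbf{Rules}:
The buffer $\mathcal M^t$ is a multiset of exactly $\min(M,N_t)$ samples, with uniform distribution $p_{\mathcal M^t}$.
A \emph{self-contained} rule selects $\mathcal M^t$ from $\mathcal M^{t-1}$ and $\mathcal D^t$.
It may use unlimited computation, $t$, $T$, the chunk sizes and a persistent random seed.
Reservoir sampling is self-contained.
A rule with \emph{$b$ side bits} also carries a variable with at most $2^b$ values.
A rule with \emph{$s$ spare slots} also carries up to $s$ further samples, each with a label in $\{1,\dots,2t\}$, and may select from these too.

\textbf{Error}:
Let $\F$ be a uniformly bounded family of real functions on $\mathcal X$, such as the losses of all models.
For a finitely supported signed measure $\nu$, put $\|\nu\|_\F=\sup_{f\in\F}|\sum_x\nu(x)f(x)|$, and define
\[
\Err^t=\|p_{\mathcal M^t}-p^{\le t}\|_\F,\qquad
\mathcal E_s(M,T)=\inf_{\text{rules with $s$ spare slots}}\ \sup_{\text{streams}}\ \E\,\Err^T .
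\]
This gap between buffer risk and cumulative risk is how the buffer enters the regret analysis of \cite[Lemma 2]{TL}.
We write $\mathcal E=\mathcal E_0$.
Thus $\mathcal E(M,1)$ is the worst-case error of an optimal offline coreset of size $M$.

\textbf{Complexity of a family}:
For points $\mathbf x=(x_0,\dots,x_j)$ and $e\in\R^j$, let $\nu_{\mathbf x,e}=\sum_{i=1}^je_i(\delta_{x_i}-\delta_{x_0})$.
Define
\[
\gamma_j=\sup_{\mathbf x}\ \min_{\|e\|_1=1}\|\nu_{\mathbf x,e}\|_\F .
\]
We say that $\F$ is \emph{given by $A$ kernels} if there are bounded maps $\phi_1,\dots,\phi_A$ from $\mathcal X$ to Hilbert spaces such that $\|\nu\|_\F=\max_\kappa\|\phi_\kappa(\nu)\|$, where $\phi_\kappa(\nu)=\sum_x\nu(x)\phi_\kappa(x)$.
The case $A=1$ is the maximum mean discrepancy of a bounded kernel.
Any finite family qualifies with $A=|\F|$.
For a probability vector $\mu$ on $\{1,\dots,A\}$, let $\|\nu\|_\mu^2=\sum_\kappa\mu_\kappa\|\phi_\kappa(\nu)\|^2$, and define
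\[
\sigma_j=\sup_{\mathbf x,\mu}\ \min_{\|e\|_2=1}\|\nu_{\mathbf x,e}\|_\mu .
\]
So $\sigma_j^2$ is the supremum of the least eigenvalue of a Gram matrix of $j$ feature differences.
The sequence $\sigma_j$ is nonincreasing, and $\gamma_j\ge\sigma_j/\sqrt j$.

\section{Methodology}
\subsection{Approximate Counting Needs the Low-Order Digits}
A \emph{machine with $S$ states} reads $u_1,\dots,u_T$ in order and has at most $S$ possible states after each step.
Its transitions are arbitrary functions of the time, the state and the input, and its output is a function of the last state.
A randomized machine is a random choice of such a machine, independent of the input.
Neither the clock nor the seed is charged.

Suppose $u_t\in\{0,\dots,Q\}^j$.
The exact sum can be kept with $(QT+1)^j$ states.
An answer accurate to $\sqrt T$ in each coordinate can be chosen from only $(CQ\sqrt T)^j$ values.
The first theorem says that a streaming machine cannot realize this saving.

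\begin{theorem}[Error $\sqrt T$ Costs as Much as Exact Counting]\label{thm:count}
For every $p\in(0,1)$ there is $c_p>0$ with the following property.
For all integers $j,T,Q\ge1$ there is a distribution of inputs $u_1,\dots,u_T\in\{0,\dots,Q\}^j$ under which every randomized machine whose output $\hat X\in\R^j$ satisfies
\[
\Pp\Big(\big\|\hat X-\textstyle\sum_tu_t\big\|_1\le j\sqrt T\Big)\ge p
\]
has at least $(c_pQT)^j$ states.
\end{theorem}

The input lists the nodes of a tree, and each node adds one random digit at the place value of its level.
The digits along a path from the root to a leaf spell a uniform number in a range of size about $QT$.
Accuracy at the end forces the states at the two ends of a typical interval of length $L$ to reveal its sum to within about $\sqrt L$.
This is finer than the place value $L^{2/3}$ of the digit that opens the interval.
A decoder holding the state at a leaf can therefore read the top digit, rerun the machine up to the next digit, read that one, and continue down the path.
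The proof is in Appendix~\ref{app:count}.

\begin{corollary}[Memory of Streaming Histograms]\label{cor:hist}
Let $0<\varepsilon\le1/4$ and $N\ge j/\varepsilon^2$.
Consider randomized machines that, on every string of length $N$ over $j+1$ symbols, output its empirical distribution to $\ell_1$ error $\varepsilon$ with probability at least $2/3$.
Their least number of states $S$ satisfies $\log_2S=2j\log_2(1/\varepsilon)\pm O(j)$.
\end{corollary}

\subsection{A Limit on Every Maintenance Strategy}
On a stream with $j+1\le M+1$ distinct values, a buffer has at most $\binom{M+j}{j}\le(2eM/j)^j$ possible contents.
Any maintenance rule is then a machine with few states.

\begin{theorem}[Lower Bound for Buffer Maintenance]\label{thm:lower}
Let $1\le j\le M$, $T\ge1$ and $b\ge0$, and let $n$ be an integer with $nT\ge C2^{b/j}M$.
There is a distribution of streams, with $T$ chunks of size $n$ and at most $j+1$ distinct values, on which every rule with $b$ side bits satisfies
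\begin{equation}\label{eq:lower}
\Err^T\ \ge\ c\,2^{-b/j}\,\gamma_j\,\frac{\sqrt{j\min(jT,M)}}{M}
\end{equation}
with probability at least $1/2$.
The same holds if the buffer risks are replaced by any estimates computed from the final buffer and side bits.
With unlimited side memory, the bound $\Err^T\ge c\gamma_jj/M$ still holds with probability at least $1/2$ for a suitable distribution.
\end{theorem}

Let $\mathcal E^{\rm res}(M)$ be the supremum over all streams of the expected error of reservoir sampling.
Clearly $\mathcal E(M,T)\le\mathcal E^{\rm res}(M)$.

\begin{corollary}[Optimality of Reservoir Sampling among Self-Contained Rules]\label{cor:res}
\leavevmode
\begin{enumerate}
\item[(a)] If $\F$ is $\{0,1\}$-valued with VC dimension $2\le d\le M$, and $T\ge M/d$, then $\mathcal E(M,T)$ and $\mathcal E^{\rm res}(M)$ are both $\Theta(\sqrt{d/M})$.
\item[(b)] If $\F$ is given by one kernel and $T\ge M$, then both are $\Theta(\sigma_1/\sqrt M)$.
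\item[(c)] For every bounded $\F$ and $T\ge M$, we have $\mathcal E^{\rm res}(M)\le C\log(eM)\,\mathcal E(M,T)$.
\end{enumerate}
All implied constants are absolute.
\end{corollary}
Both proofs are in Appendix~\ref{app:lower}.

\subsection{Spectral Walk Maintenance (SWM)}
Let $\F$ be given by $A$ kernels.
Our rule gives every available sample the weight that it should have on average, and then rounds the weights without bias.

\textbf{Rounding}:
The procedure $\Round(w,s)$ takes samples $x_i$ with weights $w_i\in[0,1]$ whose sum is an integer.
Call $w_i$ fractional if $0<w_i<1$.
The number $m$ of fractional weights is never $1$.
While $m>s$, the procedure chooses a matrix $U\succeq0$, indexed by the fractional weights, such that
\begin{equation}\label{eq:sdp}
\operatorname{tr}U=1,\qquad U\mathbf 1=0,\qquad
\sum_{i,i'}U_{ii'}\langle\phi_\kappa(x_i),\phi_\kappa(x_{i'})\rangle\le\sigma_{m-1}^2\quad\text{for all }\kappa .
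\end{equation}
It then moves these weights by a Brownian motion with covariance $U$ until one of them reaches $0$ or $1$.
Lemma~\ref{lem:round} shows that $U$ exists.
It can be found by minimizing the largest of the sums in \eqref{eq:sdp}, without knowing $\sigma_{m-1}$.
For one kernel, each phase is a single biased coin toss along a bottom eigenvector of the kernel matrix restricted to $\mathbf 1^\perp$.

\textbf{Maintaining the buffer}:
SWM with $s$ spare slots keeps everything while $N_t\le M$.
In each later round $t$ it does the following.
\begin{enumerate}
\item Multiply the old weights by $N_{t-1}/N_t$, and give each new sample weight $M/N_t$.
In the first such round, give every sample weight $M/N_t$.
The weights now sum to $M$.
\item Replace $w$ by $\Round(w,s)$.
\item Round each weight to a multiple of $1/t$, by applying $\Round(\cdot,0)$ to the fractional parts of the numbers $tw_i$.
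Discard the samples of weight $0$.
\item Apply $\Round(\cdot,0)$ to a copy of $w$, and let $\mathcal M^t$ consist of the $M$ samples rounded to $1$.
Put each sample with fractional $w_i$ in a spare slot, labelled by $tw_i$ and by whether it entered $\mathcal M^t$.
\end{enumerate}
The buffer and the spare slots determine the weights after step 3, which are the old weights of the next round.
For $s=0$, steps 3 and 4 do no rounding and the rule is self-contained.

\begin{theorem}[Error of SWM at Every Round]\label{thm:upper}
Let $\F$ be given by $A$ kernels and let $0\le s\le M$.
On every stream, with arbitrary chunk sizes, and at every round $T$, SWM satisfies
\[
\E\,(\Err^T)^2\ \le\ \frac{C\log(eA)}{M^2}\left(\sum_{i=1}^M\sigma^2_{\max(s,\lceil i/T\rceil)}+\sum_{i=1}^s\sigma_i^2\right).
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\subsection{The Recurrence Law}
For a real number $s\ge0$, define
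\[
\Psi_s(M,T)=\frac1M\max_{1\le j\le M}\sigma_j\sqrt{\min(jT_j,M)},\qquad
T_j=\begin{cases}T&\text{if }j\ge s,\\ 1&\text{if }j<s.\end{cases}
\]

\begin{theorem}[Minimax Error after $T$ Recurrences]\label{thm:law}
Let $\F$ be given by $A$ kernels, and put $L=\sqrt{\log(eM)\log(eA)}$.
For all $M,T\ge1$ and $0\le s\le M$,
\[
c\,\Psi_{s\log_2(5MT)}(M,T)\ \le\ \mathcal E_s(M,T)\ \le\ CL\,\Psi_s(M,T).
\]
In particular, if $T$ divides $M$, then
\[
\frac cL\cdot\frac{\mathcal E(M/T,1)}{\sqrt T}\ \le\ \mathcal E(M,T)\ \le\ CL\cdot\frac{\mathcal E(M/T,1)}{\sqrt T}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:law}.
Up to the factor $L$, a self-contained buffer has the error that one would expect from averaging $T$ independent coresets of size $M/T$.
Spare slots remove the dependence on $T$ from the first $s$ spectral indices, and cannot remove it beyond the first $s\log_2(5MT)$.

\subsection{Federated Buffers}
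Suppose that each of $K$ clients receives its own $T$ chunks, all of a common size, and keeps $M$ of its own samples.
The pooled error is
\[
\Err_g^T=\Big\|\frac1K\sum_{k=1}^K\big(p_{\mathcal M_k^T}-p_k^{\le T}\big)\Big\|_\F .
\]

\begin{theorem}[Separate and Joint Maintenance]\label{thm:fed}
Let $\F$ be given by $A$ kernels.
\begin{enumerate}
\item[(a)] If the clients run self-contained rules without communication, possibly with a common seed, then $\E\,\Err_g^T\ge c\Psi_0(M,T)/\sqrt K$ on some streams.
Independent copies of SWM achieve
\[
\E(\Err_g^T)^2\le\frac{C\log(eA)}{KM^2}\sum_{i=1}^M\sigma^2_{\lceil i/T\rceil}.
\]
\item[(b)] If the clients may communicate freely within a round, while only their buffers persist between rounds, then they can achieve
\[
\E(\Err_g^T)^2\le\frac{C\log(eA)}{(KM)^2}\sum_{i=1}^{KM}\sigma^2_{\lceil i/T\rceil}.
\]
This is the bound of Theorem~\ref{thm:upper} for a single self-contained buffer of size $KM$.
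\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:fed}.

\section{Examples}
\textbf{Rates without logarithms}:
For common kernels, Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to constants.
Table~\ref{tab} lists the rates, which are derived in Appendix~\ref{app:law}.
The first row is the mean-matching objective of \cite{iCaRL} for fixed normalized features.
There, the advantage over random sampling shrinks to a constant factor after $M/d$ recurrences.

\begin{table}[h]
\centering
\caption{Minimax error of self-contained rules, for $d\ge2$. Constants are absolute in the first row and depend on the kernel in the others. Reservoir sampling has order $M^{-1/2}$ in every row.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Kernel & Offline: $\mathcal E(M,1)$ & Streaming: $\mathcal E(M,T)$\\
\midrule
Linear, on the unit sphere of $\R^d$ & $\sqrt{\min(d,M)}/M$ & $\sqrt{\min(dT,M)}/M$\\
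$\sigma_j\asymp j^{-\alpha}$ with $0\le\alpha<1/2$ & $M^{-1/2-\alpha}$ & $M^{-1/2}(1+M/T)^{-\alpha}$\\
$e^{-\|x-y\|_2}$ on $[0,1]^d$ & $M^{-1/2-1/(2d)}$ & $M^{-1/2}(1+M/T)^{-1/(2d)}$\\
$0<\sum_j\sigma_j^2<\infty$ & $1/M$ & $\sqrt{\min(T,M)}/M$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Buffer size against client count}:
In the second row, separate maintenance has minimax pooled error of order $(KM)^{-1/2}(1+M/T)^{-\alpha}$.
For fixed $KM$ and $\alpha>0$, larger buffers therefore give a better rate than more clients while $T\ll M$.
Tan and Liu observe a preference in the same direction for test accuracy \cite[Table 4]{TL}.
Joint maintenance achieves order $(KM)^{-1/2}(1+KM/T)^{-\alpha}$, which depends on $K$ and $M$ only through their product.

\section{Limitations}
The hard streams repeat sample values and vary their proportions over time, so the lower bounds make no claim about i.i.d.\ streams.
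Everything that persists besides the multiset of values counts as side memory, including slot order, sample identifiers and a continually trained model.
The bound \eqref{eq:lower} decays exponentially once $b$ exceeds $M$.
It therefore covers rules based on frozen features or on a model retrained from the buffer, but not FedKACE together with its persistent network.
Our error is a uniform risk gap, and a large gap need not cause a large excess risk for a particular learner.
SWM is described in exact arithmetic, and we do not bound its running time or the communication in Theorem~\ref{thm:fed}(b).

\section{Conclusion}
Class recurrence limits what a self-contained replay buffer can achieve.
For kernels and finite families, up to logarithms, $T\le M$ recurrences leave only the advantage over random sampling that an offline coreset of size $M/T$ has.
After $M$ recurrences, reservoir sampling is optimal up to a logarithm for every bounded family.
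The cause is that an approximate counter must retain its low-order digits, and an unweighted buffer has no room for them.
Storing weights supplies that room, and Theorem~\ref{thm:law} gives the trade-off.

\appendix
\section{Theorem Proofs}
Lemma~\ref{lem:small} is used for Theorem~\ref{thm:count}.
Lemmas~\ref{lem:round} and~\ref{lem:mart} are used for Theorems~\ref{thm:upper} and~\ref{thm:fed}.

\subsection{Proof of Lemma 1}
The following dimension-free inequality is proved by Esseen's characteristic function method \cite{Esseen}.
For $r>0$ and $z\in\R^j$, write $[z]_r=\min(\|z\|_1/r,1)$.

\begin{lemma}[A Concentrated Sum Has Concentrated Terms]\label{lem:small}
For every $p\in(0,1)$ there is $\Lambda(p)\ge1$ such that the following holds.
Let $Z_1,\dots,Z_m\in\R^j$ be independent and finitely supported, and let $(Z_i')$ be an independent copy of $(Z_i)$.
If $\Pp(\|\sum_iZ_i-x\|_1\le r)\ge p$ for some $x$, then $\sum_i\E[Z_i-Z_i']_r^2\le\Lambda(p)$.
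\end{lemma}

\begin{proof}
Put $Y_i=Z_i-Z_i'$ and $V=\sum_i\E[Y_i]_r^2$, and assume $V>0$.
Let $\omega\in\R^j$ have independent Cauchy coordinates of scale $1/r$.
Then $\langle\omega,z\rangle$ is Cauchy of scale $h=\|z\|_1/r$, and $\E_\omega\cos\langle\omega,z\rangle=e^{-h}$.
The characteristic function $\varphi_i$ of $Y_i$ takes values in $[0,1]$.
Since $\|\sum_iY_i\|_1\le2r$ with probability at least $p^2$,
\begin{equation}\label{eq:cf}
p^2e^{-2}\le\E e^{-\|\sum_iY_i\|_1/r}=\E_\omega\prod_i\varphi_i(\omega)\le\E_\omega\exp\Big(-\sum_i(1-\varphi_i(\omega))\Big).
\end{equation}

Fix $z\ne0$ and $\delta=p^2e^{-2}/12$.
Modulo $2\pi$, the density of $\langle\omega,z\rangle$ is at most
\[
\frac1{2\pi}\sum_{n\in\Z}e^{-h|n|}\le\frac{1+2/h}{2\pi}\le\frac3{2\pi[z]_r}.
\]
Call $\omega$ bad for $z$ if $\langle\omega,z\rangle$ is within $\pi\delta[z]_r$ of $2\pi\Z$.
This has probability at most $3\delta$.
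If $\omega$ is not bad for $z$, then $1-\cos\langle\omega,z\rangle\ge2\delta^2[z]_r^2$.
By Markov's inequality, with probability at least $1-6\delta$ over $\omega$,
\[
\sum_i\E_{Y_i}\big([Y_i]_r^2\,\mathbf 1\{\omega\text{ is bad for }Y_i\}\big)\le V/2 .
\]
For such $\omega$ we have $\sum_i(1-\varphi_i(\omega))\ge\delta^2V$.
Now \eqref{eq:cf} gives $12\delta\le6\delta+e^{-\delta^2V}$, so $V\le\delta^{-2}\log(1/(6\delta))$.
\end{proof}

\subsection{Proofs of Theorem 1 and Corollary 1}\label{app:count}
\begin{proof}[Proof of Theorem~\ref{thm:count}]
The input distribution will not depend on the machine, so by averaging we may take the machine to be deterministic.
Let it have $S$ states.
Write $X=\sum_tu_t$, $r=j\sqrt T$ and $\Lambda=\Lambda(p/2)$.
Let $\mathcal S=\{\|\hat X-X\|_1\le r\}$.
Fix an integer $H_0\ge2$, depending only on $p$, with $\Lambda8^{-H_0}\le p/8$.

If $T<3\cdot8^{H_0}$, take $u_1$ uniform and all other inputs zero.
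An $\ell_1$ ball of radius $r$ contains at most $e^{2r}(\sum_{z\in\Z}e^{-|z|})^j\le(3e^{2\sqrt T})^j$ integer points.
Hence $S(3e^{2\sqrt T})^j\ge p(Q+1)^j$, which suffices because $T$ is bounded in terms of $p$.
Otherwise let $H\ge H_0$ be the largest integer with $3\cdot8^H\le T$.
Then $8^H\ge T/24$ and $r\le5j\,8^{H/2}$.

\textbf{Step 1: the input.}
Take the complete $8$-ary tree of height $H$.
Its leaves have height $0$ and are numbered $0,\dots,8^H-1$ from left to right.
List the nodes in preorder and give them consecutive time intervals, called runs.
The root has a run of length $8^H$, and a node of height $k<H$ has a run of length $4^k$.
The total length is $8^H+\sum_{k<H}8^{H-k}4^k\le T$.
All remaining inputs are zero.

Define bases $q_k$ and place values $a_k$ by
\[
q_0=Q,\qquad q_k=4\ \ (0<k<H),\qquad q_H=2^{H+2},\qquad a_k=\prod_{i<k}q_i .
\]
Thus $a_0=1$, $a_k=Q4^{k-1}$ for $1\le k\le H$, and $\prod_{k=0}^Hq_k=Q8^H$.
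Each node $v$ of height $k$ gets an independent uniform digit $D_v\in\{0,\dots,q_k-1\}^j$.
The inputs in its run are a fixed function of $D_v$ and sum to $a_kD_v$.
This is possible because $a_kq_k$ is $Q$ times the length of the run.

Let $\ell$ be a uniform leaf, independent of the digits.
Write $D_k$ for the digit of its ancestor of height $k$, so that $D_0$ belongs to $\ell$.
We call $D_0,\dots,D_H$ the path digits.
The vector $W_k=\sum_{i<k}a_iD_i$ is uniform on $\{0,\dots,a_k-1\}^j$.

\textbf{Step 2: two states predict the sum between them.}
For an interval $I$ that is a union of runs, let $Z_I$ be the sum of its inputs.
Given the states at the two ends of $I$, its digits are uniform among those that drive the first state to the second.
Let $g_I\in\Z^j$ be a point in the conditional support of $Z_I$ that minimizes the conditional expectation of $[g_I-Z_I]_r^2$.
It is a function of the two states.
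This minimum is at most the conditional expectation of $[Z_I'-Z_I]_r^2$, where $Z_I'$ is a conditionally independent copy.

Condition on $\ell$, and let $0\le k<H$.
Cut the time axis at $0$, at $T$, at the start of the run of every node of height at least $k$, and at the end of the run of every leaf congruent to $\ell$ modulo $8^k$.
Let $\mathcal G_k$ be the $\sigma$-field generated by the states at these cuts.
Then $\mathcal G_{H-1}\subseteq\dots\subseteq\mathcal G_0$, and $\hat X$ is measurable for each of them.
Put $\mathcal A_k=\{\Pp(\mathcal S\mid\mathcal G_k)\ge p/2\}$.
The event that $k$ is the largest index for which $\mathcal A_k$ fails belongs to $\mathcal G_k$, and given this event $\mathcal S$ has probability at most $p/2$.
These events are disjoint, so
\begin{equation}\label{eq:good}
\Pp\Big(\mathcal S\cap\bigcap_{k<H}\mathcal A_k\Big)\ge p/2 .
\end{equation}

Prescribing the states at all cuts imposes a separate condition on the digits of each cell between consecutive cuts.
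So, given $\mathcal G_k$, the cell sums are independent, and each has the law determined by its two end states.
On $\mathcal A_k$, Lemma~\ref{lem:small} therefore gives
\[
\sum_I\E\big([g_I-Z_I]_r^2\mid\mathcal G_k\big)\le\Lambda,
\]
where $I$ ranges over the cells that are unions of runs.

Let $I_k(\ell)$ extend from the start of the run of the height-$k$ ancestor of $\ell$ to the end of the run of $\ell$.
It is one of the cells.
The $8^{H-k}$ leaves congruent to $\ell$ modulo $8^k$ give the same $\mathcal G_k$ and $\mathcal A_k$, and they give distinct cells $I_k$.
Put $E_k=g_{I_k(\ell)}-Z_{I_k(\ell)}$.
Averaging over $\ell$ yields
\begin{equation}\label{eq:local}
\E\big(\mathbf 1_{\mathcal A_k}[E_k]_r^2\big)\le\Lambda8^{k-H},
\qquad\text{and hence}\qquad
\E\big(\mathbf 1_{\mathcal A_k}[E_k]_r\big)\le\sqrt\Lambda\,8^{(k-H)/2}.
\end{equation}
For $k=H$, let $I_H$ be the whole stream, use $\hat X$ as the prediction, and put $E_H=\hat X-X$.
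Define
\[
\mathcal O=\mathcal S\cap\bigcap_{k<H}\mathcal A_k\cap\{\|E_0\|_1\le r\}.
\]
By \eqref{eq:good}, \eqref{eq:local} and the choice of $H_0$, we have $\Pp(\mathcal O)\ge3p/8$.

\textbf{Step 3: reading the path digits.}
The path digits inside $I_k$ are exactly $D_0,\dots,D_k$.
Subtract from the prediction for $I_k$ the contributions of all other digits in $I_k$.
The result is
\[
Y_k=a_kD_k+W_k+E_k .
\]
Let $\hat D_k$ be $\lfloor Y_k/a_k\rfloor$, taken coordinatewise and clipped to $\{0,\dots,q_k-1\}$.
Put $\Delta_k=\hat D_k-D_k$.

At the bottom level, $\|\Delta_0\|_1\le\|E_0\|_1$ because $E_0$ is an integer vector.
On $\mathcal O$ this equals $r[E_0]_r$, so $\E(\mathbf 1_{\mathcal O}\|\Delta_0\|_1)\le5j\sqrt\Lambda$.
At the top level, on $\mathcal O$ we have $\|\Delta_H\|_1\le j+r/a_H\le21j$.

Now let $0<k<H$ and $\theta=2^{-k/4}$.
Coordinate $i$ of $\Delta_k$ has absolute value at most $3$.
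It is zero unless
\[
W_{k,i}\notin[\theta a_k,(1-\theta)a_k]\qquad\text{or}\qquad|E_{k,i}|\ge\theta a_k .
\]
The first event has probability at most $2\theta+1/a_k\le6\theta$.
The number of coordinates satisfying the second is at most $(j+r/(\theta a_k))[E_k]_r$, as one sees by treating $\|E_k\|_1>r$ and $\|E_k\|_1\le r$ separately.
Using \eqref{eq:local} and $a_k\ge4^{k-1}$, we get
\[
\E(\mathbf 1_{\mathcal O}\|\Delta_k\|_1)\le3j\Big(6\cdot2^{-k/4}+\sqrt\Lambda\,8^{(k-H)/2}+20\sqrt\Lambda\,2^{-k/4}\Big).
\]

Each term decays geometrically from one end of the path.
With $\beta_k=1+\min(k,H-k)$, it follows that $\E(\mathbf 1_{\mathcal O}\sum_k\beta_k\|\Delta_k\|_1)\le C\sqrt\Lambda\,j$.
Let $B=8C\sqrt\Lambda/p$.
By Markov's inequality, the event
\begin{equation}\label{eq:advice}
\sum_{k=0}^H\beta_k\|\Delta_k\|_1\le Bj
\end{equation}
has probability at least $3p/8-p/8=p/4$.
Each positive integer occurs at most twice among the $\beta_k$.
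Hence the number of integer arrays satisfying \eqref{eq:advice} is at most
\[
e^{Bj}\prod_{k=0}^H\Big(\sum_{z\in\Z}e^{-\beta_k|z|}\Big)^j\le(C_1e^B)^j,
\qquad C_1=\prod_{m\ge1}\coth^2(m/2)<\infty .
\]

\textbf{Step 4: the encoding.}
Fix $\ell$ and all digits off its path so that \eqref{eq:advice} holds for at least a fraction $p/4$ of the $(Q8^H)^j$ values of the path digits.
Let $\xi$ be the state at the end of the run of $\ell$.
We claim that $\xi$ and $(\Delta_0,\dots,\Delta_H)$ determine the path digits.

In preorder, all ancestors of $\ell$ precede it, so every input after the run of $\ell$ has been fixed.
Running the machine from $\xi$ gives $\hat X$, hence $Y_H$, hence $D_H=\hat D_H-\Delta_H$.
Suppose that $D_H,\dots,D_{k+1}$ are known.
Then all inputs before $I_k$ are known, and running the machine from the beginning gives the state at the start of $I_k$.
The state at its end is $\xi$.
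These two states give $g_{I_k}$, hence $Y_k$, hence $D_k=\hat D_k-\Delta_k$.
This proves the claim.

Counting gives $S(C_1e^B)^j\ge(p/4)(Q8^H)^j$.
The theorem follows because $8^H\ge T/24$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hist}]
Call the symbols $0,\dots,j$.
Take $T=\lfloor1/(16\varepsilon^2)\rfloor$, $Q=1$ and $\lambda=\lfloor\lfloor N/T\rfloor/j\rfloor\ge1$, so that $N\le4\lambda jT$.
Encode each $u_t$ by $\lfloor N/T\rfloor$ symbols, of which $\lambda u_{t,i}$ equal $i$ for each $i\ge1$.
Fill all other positions with $0$.
Frequencies accurate to $\varepsilon$ give $\sum_tu_t$ to $\ell_1$ error $\varepsilon N/\lambda\le j\sqrt T$.
Theorem~\ref{thm:count} then gives $S\ge(c/\varepsilon^2)^j$.

Conversely, a reservoir of size $M=\lceil9(j+1)/\varepsilon^2\rceil$ has expected $\ell_1$ error at most $\sqrt{(j+1)/M}\le\varepsilon/3$.
It succeeds with probability at least $2/3$ and has at most $\binom{M+j}j\le(C/\varepsilon^2)^j$ states.
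\end{proof}

\subsection{Proofs of Theorem 2 and Corollary 2}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\gamma_j>0$, and choose $\mathbf x$ with $\|\nu_{\mathbf x,e}\|_\F\ge\gamma_j\|e\|_1/2$ for all $e$.
With $c_{1/2}$ from Theorem~\ref{thm:count}, put
\[
T'=\min(T,\lfloor M/j\rfloor),\qquad Q=\Big\lfloor\frac{2e\,2^{b/j}M}{c_{1/2}\,jT'}\Big\rfloor+1 .
\]
Then, for an absolute constant $C_0$,
\[
jT'\ge\tfrac12\min(jT,M),\qquad jQT'\le C_02^{b/j}M,\qquad(c_{1/2}QT')^j>2^b(2eM/j)^j .
\]
Form $T'$ consecutive groups of $\lfloor T/T'\rfloor$ chunks.
If $nT\ge2C_02^{b/j}M$, each group has $n'\ge nT/(2T')\ge jQ$ samples.
Let $\lambda=\lfloor n'/(jQ)\rfloor\ge1$.
Then $nT\le4\lambda jQT'\le4C_0\lambda2^{b/j}M$.

Draw $u_1,\dots,u_{T'}$ from the distribution of Theorem~\ref{thm:count} with $p=1/2$.
Put $\lambda u_{t,i}$ copies of $x_i$ in group $t$ for each $i\ge1$, in a fixed manner.
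Fill the rest of the stream with $x_0$.
With $X=\sum_tu_t$, the final cumulative distribution is
\[
P_X=\delta_{x_0}+\frac{\lambda}{nT}\,\nu_{\mathbf x,X}.
\]

Observed at the ends of the groups, the rule is a machine with at most $2^b(2eM/j)^j$ states.
This state count is the only property of the rule that we use.
Its output function processes the leftover chunks, which are known, and computes the risk estimates.
It then returns an $\hat X\in\{0,\dots,QT'\}^j$ for which the risks under $P_{\hat X}$ are uniformly closest to these estimates.
By the triangle inequality,
\begin{equation}\label{eq:reduce}
2\,\Err^T\ge\|P_{\hat X}-P_X\|_\F\ge\frac{\gamma_j}{8C_02^{b/j}M}\,\|\hat X-X\|_1 .
\end{equation}
By Theorem~\ref{thm:count}, $\|\hat X-X\|_1>j\sqrt{T'}\ge\sqrt{j\min(jT,M)/2}$ with probability at least $1/2$.
This proves \eqref{eq:lower}.

For unlimited side memory, use the same construction with $b=0$ and $T'=1$.
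The machine then has a single step, and its state is the final buffer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
The error is zero if $N_T\le M$.
Otherwise the reservoir is a uniform $M$-subset of the stream positions, and its expected error is at most that of $M$ independent draws.
To see this, extend the distinct positions drawn to a uniform $M$-subset, condition on that subset, and apply Jensen's inequality.

(a) Independent draws have expected error at most $C\sqrt{d/M}$ \cite[Section 8.3]{HDP}.
A shattered set $x_0,\dots,x_{d-1}$ gives $\gamma_{d-1}\ge1/2$.
Apply Theorem~\ref{thm:lower} with $b=0$ and $j=d-1$, for which $jT\ge M/2$.

(b) Here $\gamma_1=\sigma_1$ is the diameter of $\phi_1(\mathcal X)$.
Independent draws have mean squared error at most $\sigma_1^2/M$.
Apply Theorem~\ref{thm:lower} with $j=1$.

(c) Let $\Gamma=\max_{j\le M}\sqrt j\,\gamma_j$.
Theorem~\ref{thm:lower} gives $\mathcal E(M,T)\ge c\Gamma/\sqrt M$.
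For a bounded set $G\subset\R^M$, let $v(\eta)$ be the largest size of a coordinate set $J$ for which there are levels $(h_i)_{i\in J}$ with the following property: for every $J'\subseteq J$, some $g\in G$ has $g_i\ge h_i+\eta$ on $J'$ and $g_i\le h_i$ on $J\setminus J'$.
Rudelson and Vershynin \cite{RV} prove that, for independent standard Gaussians $\zeta_i$,
\[
\E\sup_{g\in G}\sum_i\zeta_ig_i\le C\sqrt M\int_0^\infty\sqrt{v(\eta)}\,d\eta .
\]
Fix $x_0$, and let $G$ consist of the values of the functions $\pm(f-f(x_0))$, $f\in\F$, on the $M$ draws.
If $v(\eta)=j\ge1$, comparing the two patterns given by the signs of $e$ and $-e$ shows that $\gamma_j\ge\eta/2$.
Hence $v(\eta)\le\min(M,4\Gamma^2/\eta^2)$, and $v(\eta)=0$ for $\eta>2\Gamma$.
The integral is therefore at most $\Gamma(2+\log M)$.
Gaussian symmetrization now gives $\mathcal E^{\rm res}(M)\le C\Gamma\log(eM)/\sqrt M$.
\end{proof}

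\subsection{Proofs of Lemmas 2 and 3}
Let $\Phi(w)=\sum_iw_i(1-w_i)$.
Below, ``time'' means Brownian time $\tau$.

\begin{lemma}[The Rounding Walk]\label{lem:round}
A matrix satisfying \eqref{eq:sdp} always exists.
During $\Round$, the weights form a martingale with constant sum.
The expected total time equals the expected decrease of $\Phi$.
The expected time spent with at most $m$ fractional weights is at most $m/4$.
\end{lemma}

\begin{proof}
Call the fractional samples $x_0,\dots,x_{m-1}$, and fix $\mu$.
By definition there is a unit vector $e$ with $\|\nu_{\mathbf x,e}\|_\mu\le\sigma_{m-1}$.
The vector $y=(-\sum_ie_i,e)$ has sum zero and $\|y\|_2\ge1$.
So $U=yy^\top/\|y\|_2^2$ satisfies the $\mu$-average of the inequalities in \eqref{eq:sdp}.
The set $\{U\succeq0:\operatorname{tr}U=1,\ U\mathbf 1=0\}$ is compact and convex.
The minimax theorem gives one $U$ in it that satisfies all the inequalities.

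The sum of the weights is constant because $U\mathbf 1=0$.
Since $\operatorname{tr}U=1$, It\^o's formula shows that $\Phi(w)+\tau$, stopped at termination, is a martingale.
Optional stopping gives the claim on the total time, and in particular its finiteness.
For the last claim, apply this from the first moment with at most $m$ fractional weights, at which $\Phi\le m/4$.
\end{proof}

The next lemma is the standard smoothness estimate for $\ell_q$ norms.

\begin{lemma}[Maximum of $A$ Martingales]\label{lem:mart}
Let $z_1,\dots,z_A$ be bounded continuous martingales in Euclidean spaces, with a common filtration, starting at $0$.
Suppose that the trace of the quadratic variation of each grows at rate at most $v(\tau)$.
Then $\E\max_\kappa\|z_\kappa(\infty)\|^2\le C\log(eA)\,\E\int_0^\infty v\,d\tau$.
\end{lemma}

\begin{proof}
Let $q=2\lceil\log(eA)\rceil$ and $R=\eta+\sum_\kappa\|z_\kappa\|^q$, with $\eta>0$.
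The power $2/q$ is concave.
So the second derivative of $R^{2/q}$ in a direction $(y_\kappa)$ is at most $2(q-1)R^{2/q-1}\sum_\kappa\|z_\kappa\|^{q-2}\|y_\kappa\|^2$.
H\"older's inequality gives $\sum_\kappa\|z_\kappa\|^{q-2}\le A^{2/q}R^{1-2/q}$.
The It\^o drift of $R^{2/q}$ is therefore at most $(q-1)A^{2/q}v\le eqv$.
Take expectations and let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem 3}\label{app:upper}
\begin{proof}
We may assume $N_T>M$, and we consider only rounds with $N_t>M$.
Let $\nu^t=\sum_iw_i\delta_{x_i}-Mp^{\le t}$ after step 3 of round $t$.
After step 1 this signed measure equals $(N_{t-1}/N_t)\nu^{t-1}$, or zero in the first round considered.
Hence $M(p_{\mathcal M^T}-p^{\le T})$ is the sum of two parts:
the changes made by steps 2 and 3 in each round $t\le T$, multiplied by $\rho_t=N_t/N_T\le1$;
and the change made by step 4 in round $T$.
Earlier executions of step 4 do not affect the weights.

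Concatenate these walks and apply $\phi_\kappa$.
This gives bounded continuous martingales, which lie in finite-dimensional spaces because the stream is finite.
By \eqref{eq:sdp}, when $m$ coordinates are moving, the rate in Lemma~\ref{lem:mart} is at most $\rho_t\sigma_{m-1}^2$ in step 2, $\sigma_{m-1}^2/t^2$ in step 3, and $\sigma_{m-1}^2$ in step 4.

We use summation by parts in the following form.
If $h_j\ge0$ is nonincreasing, $\theta_j,\theta_j'\ge0$, and every partial sum of $(\theta_j)$ is at most that of $(\theta_j')$, then $\sum_jh_j\theta_j\le\sum_jh_j\theta_j'$.

\textbf{Step 2 of SWM.}
Let $\Phi_t^-$ and $\Phi_t$ be the values of $\Phi$ after steps 1 and 3 of round $t$, and let $\omega=n_t/N_t$.
For an old weight $w$,
\[
(1-\omega)w\big(1-(1-\omega)w\big)\le(1-\omega)w(1-w)+\omega w .
\]
The old weights sum to $M$ and the new ones sum to $\omega M$.
Therefore
\[
N_t\Phi_t^-\le N_{t-1}\Phi_{t-1}+2Mn_t .
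\]
This also holds in the first round considered, with $\Phi_{t-1}=0$, because then $\Phi_t^-=M(1-M/N_t)\le\omega M$.

Step 3 is unbiased and $\Phi$ is concave, so step 3 does not increase $\E\Phi$.
By Lemma~\ref{lem:round}, the duration $\tau_t$ of step 2 satisfies $\E\tau_t\le\E\Phi_t^--\E\Phi_t$.
Multiplying by $N_t$ and telescoping gives
\begin{equation}\label{eq:time}
\sum_t\rho_t\,\E\tau_t\le2M .
\end{equation}

Let $\theta_j$ be the part of this sum that is spent with exactly $j+1$ fractional weights.
It vanishes for $j<s$.
By \eqref{eq:time} and Lemma~\ref{lem:round},
\[
\theta_1+\dots+\theta_j\le\min\big(2M,\,T(j+1)/4\big)\le2\min(M,jT)=2\,\#\{i\le M:\lceil i/T\rceil\le j\}.
\]
Summation by parts with $h_j=\sigma^2_{\max(s,j)}$ shows that step 2 contributes at most $2\sum_{i\le M}\sigma^2_{\max(s,\lceil i/T\rceil)}$ to $\E\int v\,d\tau$.

\textbf{Steps 3 and 4 of SWM.}
The fractional parts in step 3 have an integer sum, since $\sum_itw_i=tM$.
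Each of these walks starts with at most $s$ fractional coordinates.
Its expected time with at most $j+1$ of them is at most $\min(j+1,s)/4\le\min(j,s)/2$.
Summation by parts gives $\E\int\sigma_{m-1}^2\,d\tau\le\frac12\sum_{i\le s}\sigma_i^2$ for each such walk.
Together they contribute at most $\frac12(1+\sum_tt^{-2})\sum_{i\le s}\sigma_i^2$.

Lemma~\ref{lem:mart} completes the proof.
\end{proof}

\subsection{Proof of Theorem 4 and Derivation of Table 1}\label{app:law}
\begin{proof}[Proof of Theorem~\ref{thm:law}]
For $i\le M$, the index $j=\max(s,\lceil i/T\rceil)$ satisfies $s\le j\le M$ and $\min(jT,M)\ge i$.
Hence $\sigma_j^2\le M^2\Psi_s^2/i$.
Also $\sigma_i^2\le M^2\Psi_s^2/i$.
Theorem~\ref{thm:upper} and the harmonic sum give the upper bound.

On a stream with at most $M+1$ values, the spare slots have at most $(1+2T(M+1))^s\le(5MT)^s$ configurations.
So the proof of Theorem~\ref{thm:lower} applies with $b=s\log_2(5MT)$.
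Recall that $\gamma_j\ge\sigma_j/\sqrt j$.
For $j\ge b$, inequality \eqref{eq:lower} gives $\mathcal E_s\ge c\sigma_j\sqrt{\min(jT,M)}/M$.
For $j<b$, the statement on unlimited side memory gives $\mathcal E_s\ge c\sigma_j\sqrt j/M$.
This is the lower bound.

If $T$ divides $M$, then monotonicity of $\sigma_j$ gives
\[
\Psi_0(M,T)=\frac{\sqrt T}M\max_{j\le M/T}\sigma_j\sqrt j=\frac{\Psi_0(M/T,1)}{\sqrt T}.
\]
Apply the two bounds at $(M,T)$ and at $(M/T,1)$.
\end{proof}

In Table~\ref{tab}, every upper bound is Theorem~\ref{thm:upper} with $s=0$ and $A=1$.
Every lower bound is a single term of $\Psi_0$.

For the sphere, the standard basis shows that $\sigma_j\ge1$ for $j<d$.
Moreover $\sigma_j\le2$ for all $j$, and $\sigma_j=0$ for $j>d$.
Use the term $j=\min(d-1,M)$.

For $\sigma_j\asymp j^{-\alpha}$, we have $\sum_{i\le M}\lceil i/T\rceil^{-2\alpha}=O(M(1+M/T)^{-2\alpha})$.
Use the term $j=\lceil M/T\rceil$.

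The kernel $e^{-\|x-y\|_2}$ has $\alpha=1/(2d)$.
Among any $j+1$ points of the cube, two are at distance $O_d(j^{-1/d})$, which gives $\sigma_j^2=O_d(j^{-1/d})$.
Conversely, its Gram matrix on points separated by $h\le1$ has least eigenvalue $\Omega_d(h)$ \cite[Chapter 12]{Wend}.
A grid therefore gives $\sigma_j^2=\Omega_d(j^{-1/d})$.

In the last row, the sum in Theorem~\ref{thm:upper} is at most $\min(T\sum_j\sigma_j^2,\,M\sigma_1^2)$.
Use the term $j=1$.

\subsection{Proof of Theorem 5}\label{app:fed}
\begin{proof}
(a) For the upper bound, concatenate the walks of the $K$ clients and apply Lemma~\ref{lem:mart} once.
The bound on $\E\int v\,d\tau$ is multiplied by $K$, and the normalization is $KM$.

For the lower bound, fix $j\le M$ with $\sigma_j>0$, and fix the seed.
Give the clients independent copies of the stream from Theorem~\ref{thm:lower} with $b=0$.
Given the final buffers, their count vectors $X_1,\dots,X_K$ are independent.
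Draw $X_k'$ independently from the conditional law of $X_k$ given $\mathcal M_k^T$.
Then $X_k'$ is the output of a randomized machine with too few states for Theorem~\ref{thm:count}, so $\E\|X_k-X_k'\|_1\ge j\sqrt{T'}/2$.
The differences $X_k-X_k'$ are independent and symmetric.
Khintchine's inequality and the Cauchy--Schwarz inequality, applied in each coordinate, give
\[
\E\Big\|\sum_k(X_k-X_k')\Big\|_1\ge\frac1{\sqrt{2K}}\sum_k\E\|X_k-X_k'\|_1\ge cj\sqrt{KT'} .
\]
The buffers have the same joint law with $(X_k')$ as with $(X_k)$.
Hence $2\,\E\,\Err_g^T\ge\E\|K^{-1}\sum_k(P_{X_k}-P_{X_k'})\|_\F$.
As in \eqref{eq:reduce}, this is at least $c\gamma_jj\sqrt{T'}/(M\sqrt K)$.
Use $\gamma_j\ge\sigma_j/\sqrt j$, average over the seed, and maximize over $j$.

(b) Run SWM with $s=0$ on the weights of all clients together, requiring the range of $U$ to lie in the space $V$ of vectors that sum to zero on each client.
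Each client then keeps exactly $M$ of its own samples.
A client with a fractional weight has at least two of them.
So with $m$ fractional weights in total, $r=\dim V\ge m/2$.
We claim that \eqref{eq:sdp} can be met with $8\sigma^2_{\lceil m/16\rceil}$ in place of $\sigma_{m-1}^2$.

Fix $\mu$ and any $x_*\in\mathcal X$.
Let $G$ be the Gram matrix of the measures $\delta_{x_i}-\delta_{x_*}$ for $\|\cdot\|_\mu$, and let $\lambda$ be the minimum of $y^\top Gy$ over unit vectors $y\in V$.
By the Courant--Fischer theorem, $G\succeq\lambda P$ for an orthogonal projection $P$ of rank $r$.
We use restricted invertibility \cite{SS} in this form: an $m\times m$ orthogonal projection of rank $r\ge4$ has a principal submatrix of size at least $\lfloor r/4\rfloor$ with least eigenvalue at least $r/(4m)$.
If $r<4$, take instead a diagonal entry of $P$ that is at least $r/m$.
In both cases $G$ has a principal submatrix of size at least $r/8\ge m/16$ with least eigenvalue at least $\lambda/8$.
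Thus $\lambda\le8\sigma^2_{\lceil m/16\rceil}$.
For $y\in V$ we have $y^\top Gy=\|\sum_iy_i\delta_{x_i}\|_\mu^2$, so the minimax argument of Lemma~\ref{lem:round} proves the claim.

The time bounds of Lemma~\ref{lem:round} are unchanged, and \eqref{eq:time} holds with $KM$ in place of $M$.
The weighted expected time during which $\lceil m/16\rceil\le j$ is therefore at most $\min(2KM,4jT)\le4\min(KM,jT)$.
Summation by parts gives $\E\int v\,d\tau\le32\sum_{i\le KM}\sigma^2_{\lceil i/T\rceil}$, and Lemma~\ref{lem:mart} finishes the proof.
\end{proof}

\end{document}
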